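# A SHORT CONVERGENCE PROOF FOR URYAS'EV'S VARIABLE METRIC ALGORITHM, WITH A CORRECTED STEP CONDITION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

In 1988 S.P. Uryas'ev stated a convergence theorem for an adaptive variable metric algorithm for generalized equations. As printed, the theorem is false, even for the scalar equation $-x=0$. Its proof uses a smallness property of the steps that the hypotheses do not supply.

This paper gives a short direct proof of convergence, with an error bound, under the original hypotheses and one further condition on the steps. The condition is weaker than the property used in the original proof. It holds automatically if the inner step sizes are nonincreasing, or are the same in every outer iteration. When the outer step sizes are bounded away from zero, it is also necessary for a general convergence guarantee, in the sense made precise in Theorem 2.

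## CONTENTS

1. Introduction
2. Essence of the proof
3. Convergence
4. How can the step condition be checked?
5. Can the step condition be dropped?

## 1. INTRODUCTION

We consider the generalized equation

$$0\in G(x), \tag{1}$$

where $G:R^n\to 2^{R^n}$ has nonempty values. We suppose that (1) has a unique solution $x^*$ and that, for some $\alpha>0$,

$$\langle g,\,x^*-x\rangle\ \ge\ \alpha\,\|g\|\,\|x^*-x\|\qquad\text{for all } x\in R^n,\ g\in G(x). \tag{2}$$

Since $\alpha$ may be decreased, we always take $\alpha\le 1$.

S.P. Uryas'ev [1] proposed an algorithm for (1) in which an inner loop adjusts the metric by rank-one corrections (see [2] for related algorithms in nonsmooth optimization). Theorem 1 of [1] asserts that the outer iterates converge to $x^*$. The argument there is by contradiction, and uses a lemma on subsequences and a backward induction through the inner loop. We know of no other proof and of no published correction.

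**The theorem cannot be proved exactly as printed.** Section 5 gives a counterexample. The gap occurs just after formula (20) of [1], where the last step of the inner loop is taken to be small for large outer index $s$. The backward induction then treats all earlier steps in the same way. The hypotheses make the inner step sizes tend to zero for each fixed $s$, but not uniformly in $s$. We therefore add one condition on the steps. The whole convergence proof is in Section 3; Sections 4 and 5 discuss only the role of the added condition.

The ingredients come from the theory of subgradient methods. Condition (2) and inequality (6) below go back to N.Z. Shor [3] and J.-L. Goffin [4]. Identity (3) and inequality (6) also appear in formula (19) of [1]. Separating points far from the solution from points near it, so as to obtain a recursion with a maximum, is a known device. For constant steps see P.R. Johnstone and P. Moulin [5, Theorem 1] and D. Davis et al. [6, Theorem 4.3]. The influence of the final steps on the last iterate is studied in [7], and ratios of a step to the sum of the remaining steps occur in the last-iterate bounds of [8]. No result of these works is needed below.

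## 2. ESSENCE OF THE PROOF

During one outer iteration the algorithm keeps a point $x$, a number $\rho$ and a unit vector $\xi$ fixed, and tests points $x+\rho H\xi$. A correction $\lambda\eta\xi^T$ of the matrix moves the test point by $\rho\lambda\eta$:

$$x+\rho(H+\lambda\eta\xi^T)\xi=(x+\rho H\xi)+\rho\lambda\,\eta . \tag{3}$$

The test points thus follow a path with prescribed step lengths. By (2), each step either reduces the distance to $x^*$ by at least $\alpha/2$ times its length, or ends within $2/\alpha$ times its length of $x^*$. This suggests following the single quantity

$$(\text{distance to }x^*)-\frac{\alpha}{2}\,(\text{length of the path still to be travelled}).$$

A step of the first kind does not increase this quantity. After a step of the second kind it is small or negative, unless the step is a long one near the end of the path. The added condition excludes such steps.

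## 3. CONVERGENCE

Let positive numbers $\rho_s,\epsilon_s,\lambda_{si}$ $(s,i=0,1,\dots)$ be given, with $\sum_i\lambda_{si}=\infty$ for each $s$. Put

$$t_{si}=\rho_s\lambda_{si},\qquad i(s)=\min\Big\{i:\ \sum_{l=0}^{i}t_{sl}\ge\epsilon_s\Big\}.$$

In this notation the algorithm of [1] reads as follows.

**ALGORITHM**

*Step I.* Choose $x^0$ and a nonzero $g^0\in G(x^0)$. Set $\xi^0=g^0/\|g^0\|$, $H_0^0=I$, $s=0$.

*Step II.* For $i=0,\dots,i(s)$:

1. set $x_i^s=x^s+\rho_sH_i^s\xi^s$;
2. choose $g_i^s\in G(x_i^s)$; stop if $g_i^s=0$, and otherwise set $\xi_i^s=g_i^s/\|g_i^s\|$;
3. set $H_{i+1}^s=H_i^s+\lambda_{si}\,\xi_i^s(\xi^s)^T$.

*Step III.* Set $x^{s+1}=x_{i(s)}^s$, $\xi^{s+1}=\xi_{i(s)}^s$, $H_0^{s+1}=H_{i(s)+1}^s$.

*Step IV.* Increase $s$ by one and go to Step II.

If the algorithm stops, it has found $x^*$, so we consider only runs that do not stop. The matrix norm may be the operator norm or the Frobenius norm. Define

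$$L_{si}=\sum_{l=i}^{i(s)-1}t_{sl},\qquad \omega_s=\max_{0\le i<i(s)}\ \frac{t_{si}}{1+L_{s,i+1}}, \tag{4}$$

where empty sums and maxima are zero. Thus $L_{si}$ is the length of the path from $x_i^s$ to $x^{s+1}$. The numbers $L_{si}$ and $\omega_s$ depend only on the given parameters, not on $G$ or on the run.

**THEOREM 1** *Let:*

1. *the map $G$ satisfy (2);*
2. *$\epsilon_s\to\infty$;*
3. *$\rho_s\le\bar\rho$ and $\rho_s\|H_0^s\|\le h$ for all $s$;*
4. *$\sum_i\lambda_{si}=\infty$ and $\sum_i\lambda_{si}^2\le\Lambda$ for all $s$;*
5. *$\omega_s\to0$.*

*Then $x^s\to x^*$. Moreover, for all sufficiently large $s$,*

$$\|x^{s+1}-x^*\|\le 2\omega_s/\alpha. \tag{5}$$

Conditions 1–4 are those of [1]. Condition 5 is the added step condition.

**PROOF** Put $c=\alpha/2$, $b=\bar\rho\sqrt\Lambda$ and $r_s=\|x^s-x^*\|$. Fix $s$, and write $t_i=t_{si}$, $L_i=L_{si}$, $d_i=\|x_i^s-x^*\|$. Every $t_i$ is at most $b$, so $L_0\ge\epsilon_s-b$. Condition 3 gives $d_0\le r_s+h$.

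Let $i<i(s)$. By (3), $x_{i+1}^s=x_i^s+t_i\xi_i^s$, and hence by (2)

$$d_{i+1}^2\le d_i^2-2\alpha t_id_i+t_i^2. \tag{6}$$

If $t_i\le\alpha d_i$, the right side is at most $d_i^2-\alpha t_id_i\le(d_i-ct_i)^2$, and $d_i-ct_i\ge0$. Otherwise $d_{i+1}\le d_i+t_i\le t_i/c$. In both cases $d_{i+1}\le\max\{d_i-ct_i,\ t_i/c\}$. Subtracting $cL_{i+1}$ gives

$$d_{i+1}-cL_{i+1}\ \le\ \max\{\,d_i-cL_i,\ \ t_i/c-cL_{i+1}\,\}. \tag{7}$$

Now let $s$ be so large that $\omega_s\le c^2$ and $c(\epsilon_s-b)\ge h+1$. By (4), $t_i\le\omega_s+c^2L_{i+1}$, so the second entry of the maximum is at most $\omega_s/c$. Applying (7) for $i=0,\dots,i(s)-1$, we get

$$r_{s+1}\le\max\{d_0-cL_0,\ \omega_s/c\}\le\max\{r_s-1,\ \omega_s/c\}.$$

Since $\omega_s/c<1$, after finitely many iterations $r_s$ is at most $1$ and remains so. From then on $r_{s+1}\le\omega_s/c$, which is (5). ∎

## 4. HOW CAN THE STEP CONDITION BE CHECKED?

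Clearly $\omega_s\le\max_{i<i(s)}t_{si}$. Hence the smallness of all steps, which the argument of [1] uses, implies condition 5. Much less is enough, since the first steps of an inner loop need not be small.

**LEMMA 1** *Let conditions 2 and 4 hold, and let $\rho_s\le\bar\rho$. Then condition 5 holds if*

$$t_{si}\to0\quad\text{as }\min\{s,i\}\to\infty. \tag{8}$$

*In particular, it holds in each of the following cases:*

- *(a) for each $s$, the numbers $\lambda_{si}$ are nonincreasing in $i$;*
- *(b) the series $\sum_i\lambda_{si}^2$ converge uniformly in $s$, as they do when $\lambda_{si}$ does not depend on $s$;*
- *(c) $\rho_s\to0$.*

**PROOF** Given $\delta>0$, choose $K$ such that $t_{si}\le\delta$ for $s,i\ge K$. For $s\ge K$, the ratios in (4) with $i\ge K$ are at most $\delta$. For $i<K$ we have $t_{si}\le b$ and $L_{s,i+1}\ge\epsilon_s-(K+1)b$, which tends to infinity. Thus $\omega_s\le\delta$ for large $s$.

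In case (a), property (8) follows from $(i+1)\lambda_{si}^2\le\Lambda$. In case (b), $\lambda_{si}\to0$ uniformly in $s$ as $i\to\infty$. In case (c), $t_{si}\le\rho_s\sqrt\Lambda$. ∎

In each of these cases the theorem of [1] therefore holds as stated there.

## 5. CAN THE STEP CONDITION BE DROPPED?

**EXAMPLE** *Conditions 1–4 do not imply convergence.* Take $n=1$ and $G(x)=\{-x\}$, so that $x^*=0$ and (2) holds with $\alpha=1$. Let $x^0=2$ and $\rho_s=1$. For each $s$ put $m=s+1$ and $a=1/m$, and let $\lambda_{s0},\lambda_{s1},\dots$ be the sequence

$$1+a,\quad\underbrace{2a,\ \dots,\ 2a}_{2m^2\text{ terms}},\quad 2+a,\quad 1,\ \tfrac12,\ \tfrac13,\ \dots$$

Its sum diverges, and the sum of its squares is at most $4+8+9+\pi^2/6<23$. Let $\epsilon_s=4m+4+2a$. This is the sum of the first $2m^2+3$ terms, so $i(s)=2m^2+2$ and $\lambda_{s,i(s)}=1$.

Suppose that $x^s=2$, $\xi^s=-1$ and $H_0^s=1$, as is true for $s=0$. The points $x_0^s,\dots,x_{i(s)}^s$ are then

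$$1,\ -a,\ a,\ -a,\ \dots,\ a,\ -a,\ 2 .$$

Hence $x^{s+1}=2$ and $\xi^{s+1}=-1$. From $x_i^s=2-H_i^s$ we get $H_{i(s)}^s=0$, and so $H_0^{s+1}=0+1\cdot(-1)(-1)=1$. By induction, conditions 1–4 hold with $h=\bar\rho=1$ and $\Lambda=23$, while $x^s=2$ for every $s$.

The text preceding the algorithm in [1] carries over $H_{i(s)}^s$ instead of $H_{i(s)+1}^s$. That reading does not affect Theorem 1. The example also survives it: for $s\ge1$ add $1$ to $\lambda_{s0}$ and to $\epsilon_s$, and take $\Lambda=28$.

For the remaining two results we note a consequence of (7) that does not need condition 5. The second entry of the maximum in (7) never exceeds $b/c$. Therefore, at any index $s$ with $\rho_s\|H_0^s\|\le h$,

$$r_{s+1}\le\max\{\,r_s+h-c(\epsilon_s-b),\ \ b/c\,\}. \tag{9}$$

The first result shows that, when $\inf_s\rho_s>0$, no weaker asymptotic condition on the parameters alone can replace condition 5.

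**THEOREM 2** *Let the parameters satisfy conditions 2 and 4, let $0<\underline\rho\le\rho_s\le\bar\rho$, and let condition 5 fail. Then, after the parameters of finitely many initial outer iterations are deleted, there exist a map $G$ on $R^2$ and a run of the algorithm such that conditions 1–4 hold and $x^s\not\to x^*$.*

**PROOF** Choose $\alpha\in(0,1/2]$ such that $\omega_s\ge2\alpha$ for infinitely many $s$. Let $G(0)$ be the closed unit disc, and for $x\ne0$ let

$$G(x)=\{g:\ \|g\|=1,\ \langle g,-x\rangle\ge\alpha\|x\|\}.$$

Then $x^*=0$ is the only solution and (2) holds. Let $e_1,e_2$ be the coordinate vectors, and start from $x^0=be_1$, $g^0=-e_1$. For $i<i(s)$ choose a unit vector $g_i^s$ with $\langle g_i^s,-x_i^s\rangle=\alpha\|x_i^s\|$. For $i=i(s)$ choose $g_i^s\in G(x_i^s)$ among $\pm e_1,\pm e_2$, which is possible because $\alpha\le1/\sqrt2$. This run never stops.

Equality holds in (6), that is,

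$$d_{i+1}^2=(d_i-\alpha t_i)^2+(1-\alpha^2)t_i^2 .$$

Consequently $d_{i+1}\ge t_i/2$ and $d_{i+1}\ge d_i-\alpha t_i$. If $\omega_s\ge2\alpha$, take $j<i(s)$ with $t_j\ge2\alpha(1+L_{j+1})$. Using the first bound at step $j$ and the second at all later steps, we obtain

$$r_{s+1}\ge t_j/2-\alpha L_{j+1}\ge\alpha .$$

So $x^s\not\to0$.

It remains to verify the matrix bound in condition 3. Put

$$D=b/c,\qquad M=\max\{1,\ (2D+b)/\underline\rho\},\qquad h=2\bar\rho M .$$

These constants do not depend on the run. We may therefore delete initial parameters beforehand so that $c(\epsilon_s-b)\ge h$ for all $s$.

We claim that $r_s\le D$ and that both columns of $H_0^s$ have norm at most $M$. This is true for $s=0$. If it is true for $s$, then $\rho_s\|H_0^s\|\le h$, and (9) gives $r_{s+1}\le D$. Since $\xi^s$ is one of $\pm e_1,\pm e_2$, iteration $s$ changes only one column of the matrix. Up to sign, the new column is

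$$H_0^{s+1}\xi^s=\big(x^{s+1}-x^s+t_{s,i(s)}\,\xi^{s+1}\big)/\rho_s ,$$

whose norm is at most $M$. This proves the claim, and with it condition 3. ∎

Finally, the original hypotheses alone do give convergence if the last point of each inner loop is replaced by a weighted mean. The averaging argument is the classical one (compare R. Bruck [9]).

**THEOREM 3** *Let conditions 1–4 hold. Then the points*

$$\bar x^s=\frac1{L_{s0}}\sum_{i<i(s)}t_{si}\,x_i^s$$

*are defined for all sufficiently large $s$, and $\|\bar x^s-x^*\|=O(1/\epsilon_s)$.*

**PROOF** For large $s$ we have $L_0\ge\epsilon_s-b>0$. By (9) and condition 2, eventually $r_s\le b/c$, and then $d_0\le b/c+h$. Summing (6) and using $\sum_it_i^2\le b^2$ gives $2\alpha\sum_{i<i(s)}t_id_i\le d_0^2+b^2$. Hence

$$\|\bar x^s-x^*\|\le\frac1{L_0}\sum_{i<i(s)}t_id_i\le\frac{(b/c+h)^2+b^2}{2\alpha(\epsilon_s-b)} .\qquad ∎$$

## REFERENCES

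[1] Uryas'ev, S.P.: Adaptive variable metric algorithms for generalized equations. Working Paper WP-88-107 (1988), International Institute for Applied Systems Analysis, Laxenburg, Austria.

[2] Uryas'ev, S.P.: New variable-metric algorithms for nondifferentiable optimization problems. Journal of Optimization Theory and Applications **71** (1991) 359–388.

[3] Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer, Berlin (1985).

[4] Goffin, J.-L.: On convergence rates of subgradient optimization methods. Mathematical Programming **13** (1977) 329–347.

[5] Johnstone, P.R. and P. Moulin: Faster subgradient methods for functions with Hölderian growth. arXiv:1704.00196 (2017).

[6] Davis, D., D. Drusvyatskiy, K.J. MacPhee and C. Paquette: Subgradient methods for sharp weakly convex functions. arXiv:1803.02461 (2018).

[7] Zamani, M. and F. Glineur: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023).

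[8] Liu, Z. and Z. Zhou: Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531 (2023).

[9] Bruck, R.: On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. Journal of Mathematical Analysis and Applications **61** (1977) 159–164.
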